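# Composing Bucketized Releases: Maximum Entropy and a Sharp Group-Size Threshold for Random Groupings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The same people often appear in several anonymized tables, each of which reports the sensitive values occurring in its own groups. Chen, LeFevre and Ramakrishnan asked when disclosure can be evaluated efficiently against an adversary who holds such other releases.

We give an answer for a fixed number $r$ of releases, each dividing the same $n$ individuals into groups of size $b$, when the groupings are nearly independent. Assume that the maximum-entropy estimates are bounded away from zero, that the dependence between groupings is at most $b^{-1/4}$, and that $b\ge\exp(C\sqrt{\ln n})$. We prove that these estimates then approximate the adversary's posterior for every individual. Knowing the values of $k\le cb$ other people adds only $O(k/b)$ to the error. Nothing is assumed about how the data were generated.

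We also find a sharp threshold. Take $r\ge3$ random groupings, and require every group to be within $b^{-\beta}$ of a fixed positive distribution, where $0<\beta<1/2$. For $b$ at least polylogarithmic in $n$, this requirement protects every dataset above, and fails for some dataset below,
$$\ln b=(1\pm o(1))\sqrt{\ln(r-1)\,\ln n/\beta}.$$
For two releases, polylogarithmic groups suffice.

## 1. INTRODUCTION

A hospital, an insurer and a registry may each publish a table about the same patients. Each divides the patients into groups and reveals only how often each diagnosis occurs in each group. Each checks its own table, but an adversary reads them all.

Figure 1 shows the familiar danger. Neither release alone supports a confidence above 2/3. However, their first groups differ only in that Noor replaces Mia, and the count drops by one. So Mia has hepatitis.

| Release | Group | Cases | Group | Cases |
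|---|---|---|---|---|
| 1 | Kai, Lea, Mia | 2 | Noor, Omar, Pia | 1 |
| 2 | Kai, Lea, Noor | 1 | Mia, Omar, Pia | 2 |

**Figure 1. Two releases about hepatitis**

This attack needs groups that almost coincide. Suppose instead that the groups are large, that the groupings are unrelated, and that every group resembles the whole population. Is everyone safe?

The answer depends on the group size in an unexpected way. A target belongs to $r$ groups. Each other member of these groups belongs to $r-1$ further groups, and so on for about $\log_b n$ steps. Small imbalances far from the target can be amplified by a factor $r-1$ at each step. We show that this effect can expose the target, and that it is essentially the only obstacle for random groupings.

### 1.1 Contributions & Organization

Section 2 extends the framework of Chen et al. [5] to several releases, and Section 3 reviews earlier work. Section 4 states the results. They concern equal-sized groups, a common population, and fixed numbers of releases and sensitive values.

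1. **The posterior (Theorem 1).** For nearly independent groupings with sufficiently large groups, the posterior stays close to any independent prior that is bounded away from zero and fits the counts closely enough.
2. **The breach probability (Corollaries 1–3).** Under the same conditions, the worst case over the $(\ell,k,m)$ knowledge of [5] is approximated by an explicit formula.
3. **A sharp threshold (Theorem 2).** For three or more random groupings, we determine the group size at which closeness to the population starts to protect every dataset, including the leading constant in its logarithm.

Sections 5 and 6 prove the theorems. Supporting proofs are in the appendix.

## 2. THEORETICAL FRAMEWORK

### 2.1 Formalism

Fix $r\ge2$ and $0<\alpha\le1/2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $r$ and $\alpha$ and may change from line to line.

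**Original dataset:** Each of $n\ge3$ individuals $i$ has one sensitive value $Y_i\in\{1,\dots,q\}$, where $2\le q\le1/\alpha$.

**Releases:** Each of $r$ releases partitions the individuals into $\nu=n/b$ groups of size $b$. It publishes the members of each group and the number of occurrences of each value in it. We write $\mathbf D^*$ for all $r$ releases, and $V$ for the set of all $r\nu$ groups.

**Prior:** A prior $z$ makes the $Y_i$ independent with distributions $z_i$. Posteriors are obtained by conditioning on $\mathbf D^*$. We say that $z$ *fits within* $\eta$ if every published count is within $\eta b$ of its expectation under $z$. Two choices matter.

- If all $z_i$ equal one positive distribution $\rho$, then all reconstructions of $\mathbf D^*$ are equally likely. This is the *random worlds* posterior of [5, 18]. If this prior fits within $\eta$, we call the releases *$\eta$-close to $\rho$*. This is a form of $t$-closeness [16].
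- Multiplying $z_i(y)$ by $\prod_{g\ni i}\chi_{g,y}$, for any positive numbers $\chi_{g,y}$, and renormalizing leaves the posterior unchanged. The *maximum-entropy estimate* is the prior that fits within $0$ and has least relative entropy to the adversary's prior. When it is positive it has this product form, so it may replace the adversary's prior. It can be found by convex programming.

**External knowledge:** Fix a value $\sigma$. As in [5], an $(\ell,k,m)$ adversary chooses a target $t$ and knows:

- $\ell$ values that $t$ does not have;
- the values of $k$ other individuals;
- $m$ further individuals $v$ for whom $Y_v=\sigma$ implies $Y_t=\sigma$.

The *breach probability* $BP_\sigma(\ell,k,m)$ is the largest posterior probability of $Y_t=\sigma$ over all targets and all such knowledge.

### 2.2 Independent Groupings

**Definition: $\lambda$-independence.** *The groupings are $\lambda$-independent, for $\lambda>0$, if the following hold.*

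- **(I1)** *For any two releases, the $\nu\times\nu$ matrix with entries $|g\cap g'|-b/\nu$ has operator norm at most $\lambda b$.*
- **(I2)** *If $U_j$ is a union of groups of release $j$, for $j=1,\dots,r$, then $|U_1\cap\dots\cap U_r|/n$ is within $\lambda$ of $\prod_j(|U_j|/n)$.*

For $r=2$, (I1) implies (I2), so one singular value decides the property.

**Proposition 1.** *If $b\ge\ln n$, then independent uniformly random groupings are $C\sqrt{\ln n/b}$-independent with probability $1-o(1)$.*

The proof is in Appendix A1.

## 3. DESIDERATA & RELATED WORK

We want a guarantee with three properties. It should hold for the counts actually published. It should cover every target and every instance of the adversary's knowledge. Finally, it should allow groups much smaller than the population.

Martin et al. [18] and Chen et al. [5] achieve this for one release. Section 8 of [5] lists other releases and probabilistic knowledge as open problems. Ganta et al. [9] demonstrate attacks that combine independent releases. Noiseless and statistical privacy [3, 4] give guarantees that hold with high probability over random data. They do not cover every dataset that passes a published criterion.

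Kifer and Gehrke [14] and Du et al. [7] use maximum entropy to reason about anonymized data. Its classical justifications [6, 11] fix the number of constraints and let the population grow. Here there are about $n/b=n^{1-o(1)}$ constraints.

The closest mathematical results count solutions by Fourier integration. The general theorems of Barvinok and Hartigan [2] and Kuperberg, Lovett and Peled [15] are suited to systems with polynomially more variables than constraints. For $r=q=2$, reconstructions are graph orientations with given out-degrees. Isaev, Iyer and McKay [12] count nearly balanced orientations of $N$-vertex expanders of degree at least $N^{1/3+\varepsilon}$. Isaev, McKay and Zhang [13] reach degrees above $\log^8N$ in the exactly balanced case, where the integrand is real.

We know of no comparable result for three or more values or releases with groups of size $n^{o(1)}$. Some hypothesis is unavoidable: for $r=2$ and $q=3$, deciding whether any reconstruction exists is NP-hard [8].

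Our proof compares two reconstructions and swaps values between them, which turns an unbalanced counting problem into a balanced one. Duplicating variables to obtain positivity is an idea from statistical mechanics [10]. So is the Peierls argument that we use to bound the resulting integral. We combine these with an induction that starts from a greatly enlarged population and removes one person at a time.

## 4. PRIVACY UNDER MULTIPLE RELEASES

### 4.1 The Posterior

**Theorem 1.** *There are positive constants $c_0,C_0,C_1$, depending only on $r$ and $\alpha$, for which the following holds. Let $\mathbf D^*$ be $r$ releases of one dataset, with $\lambda$-independent groupings and $\lambda\le c_0$. Let the prior $z$ fit within $\eta$, with all $z_i(y)\ge\alpha$. Choose $\zeta\in(0,1]$ such that $|z_i(y)-z_{i'}(y)|\le\zeta$ for all $i,i',y$; the choice $\zeta=1$ is always allowed. Put*
$$h=\left\lceil\frac{\ln n}{2\ln(1/(C_1\lambda))}\right\rceil,\qquad \Lambda=h\,\big((r-1)(1+C_1\zeta)\big)^h .$$
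*Suppose that*
$$\Lambda\Big(\eta+\sqrt{\ln n/b}\Big)+k/b\le c_0\zeta. \tag{1}$$
*Then every assignment $K$ of values to at most $k$ individuals is consistent with $\mathbf D^*$. Moreover, for every other individual $t$ and every value $y$,*
$$\big|\Pr(Y_t=y\mid K,\mathbf D^*)-z_t(y)\big|\le \Delta_k:=C_0\big(\Lambda(\eta+1/b)+k/b\big).$$

We take $c_0$ small enough that (1) gives $\Delta_k\le\alpha/2$.

### 4.2 The Breach Probability

For $\ell\le q-2$, let $T_t$ be the sum of the $q-1-\ell$ smallest numbers $z_t(y)$ with $y\ne\sigma$, divided by $z_t(\sigma)$. Let $F_t$ be the product of the $m$ smallest numbers $1-z_v(\sigma)$ with $v\ne t$.

**Corollary 1.** *If the hypotheses of Theorem 1 hold with $k+m$ in place of $k$, then*
$$\frac1{BP_\sigma(\ell,k,m)}-1=e^{\pm C(m+1)\Delta_{k+m}}\,\min_t T_tF_t .$$

**Proof:** We may assume that the excluded values $x_1,\dots,x_\ell$ differ from $\sigma$. As in Lemma 1 of [5], the odds against $Y_t=\sigma$ are
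$$\frac{\Pr(Y_t\notin\{\sigma,x_1,\dots,x_\ell\},\ Y_{v_1}\ne\sigma,\dots,Y_{v_m}\ne\sigma\mid K,\mathbf D^*)}{\Pr(Y_t=\sigma\mid K,\mathbf D^*)} .$$
Reveal the values of $t,v_1,\dots,v_m$ in turn. By Theorem 1, each conditional probability is within a factor $e^{\pm C\Delta_{k+m}}$ of its value under $z$. Minimizing over the knowledge gives the formula. ❑

Thus, once $z$ is known, the worst case is approximated by sorting. The next two corollaries make the error explicit.

**Corollary 2 (Maximum entropy).** *Let $n$ be large, $b\ge\exp(C\sqrt{\ln n})$ and $k\le cb$. Suppose that the groupings are $b^{-1/4}$-independent and that the maximum-entropy estimate $z$ has all entries at least $\alpha$. Then Theorem 1 applies to $z$, with*
$$\Delta_k=O\Big(\big(k+e^{O(\ln n/\ln b)}\big)/b\Big).$$

**Proof:** Take $\eta=0$ and $\zeta=1$. Then $\Lambda=e^{O(\ln n/\ln b)}$, which is at most $b^{1/4}$ when $C$ is large. So (1) holds. ❑

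**Corollary 3 (Two releases).** *Let two releases be $c_0$-independent and $\eta$-close to a distribution $\rho\ge\alpha$. If $\eta\le c/\ln^2n$, $b\ge C\ln^5n$ and $k\le cb/\ln n$, then Theorem 1 applies to $z_i=\rho$, with $\Delta_k=O((\eta+1/b)\ln n+k/b)$.*

**Proof:** Take $\zeta=1/\ln n$. Then $h$ and $\Lambda$ are $O(\ln n)$, and (1) holds. ❑

### 4.3 A Sharp Threshold

**Theorem 2.** *Fix $r\ge3$, $\beta\in(0,1/2)$, $\varepsilon\in(0,1)$, a positive distribution $\rho$ and a value $\sigma$. Let*
$$b^*=\exp\sqrt{\ln(r-1)\,\ln n/\beta}.$$
*Draw $r$ groupings independently and uniformly, and use the random worlds posterior. With probability $1-o(1)$ as $n\to\infty$, the following hold, with constants depending on the fixed parameters.*

*(a) Suppose $b\ge(b^*)^{1+\varepsilon}$. For every dataset whose releases are $b^{-\beta}$-close to $\rho$, every assignment $K$ to $k\le cb$ individuals, every other individual $t$ and every value $y$,*
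$$|\Pr(Y_t=y\mid K,\mathbf D^*)-\rho(y)|\le C(b^{-c}+k/b).$$

*(b) Suppose $(\ln n)^{2/(1-2\beta)}\le b\le(b^*)^{1-\varepsilon}$. Some dataset whose releases are $b^{-\beta}$-close to $\rho$ contains an individual $t$ with*
$$\Pr(Y_t=\sigma\mid\mathbf D^*)\ge1-C/b.$$

The range of $k$ in (a) has the best possible order, since the other $b-1$ members of a group determine the target's value. In (b), each release alone supports a confidence of at most $\rho(\sigma)+b^{-\beta}$, and the adversary uses no other knowledge.

## 5. PROOF OF THEOREM 1

By choosing $c_0$ small, we may assume that $\lambda$ and $k/b$ are below any required constant, and that $b/\ln n$ is above any required constant.

### 5.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Euclidean distance to the nearest integer vector.

Encode the values $y<q$ by the unit vectors $u_y\in\mathbb R^{q-1}$, and put $u_q=0$. A vector $w\in(\mathbb R^{q-1})^V$ has one block $w_g$ for each group. We write $w(i)=\sum_{g\ni i}w_g$.

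Let $a_i(y)$ have block $u_y$ at each of the $r$ groups of $i$, and zero elsewhere. Then $w\cdot a_i(y)=w(i)\cdot u_y$, and the published counts are $\sum_ia_i(Y_i)$.

Let $W$ be the space of vectors whose blocks have the same sum in every release, and let $\mathcal L$ be its set of integer points. All count vectors lie in $\mathcal L$. The space $W^\perp$ consists of the vectors that are constant on each release, with the $r$ constants summing to zero.

Put $O_{gg'}=|g\cap g'|$ for distinct $g,g'\in V$, and $O_{gg}=0$. Condition (I1) gives
$$f^{\mathsf T}Of'\le r\lambda b|f||f'|+(b/\nu)|f|_1|f'|_1\qquad(f,f'\in\mathbb R_{\ge0}^V), \tag{2}$$
$$\sum_{i=1}^n|w(i)|^2\ge b|w|^2/2\qquad(w\in W). \tag{3}$$
For (3), expand the square. The diagonal terms give $b|w|^2$. The constant parts of the overlap matrices contribute a nonnegative amount, because the release sums agree. The remainder is at least $-r\lambda b|w|^2$.

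**Populations and states:** We use copies of individuals, with the same groups and priors as the originals. Let $\delta>0$ be a small constant, fixed in the proof of Lemma 1. A population $I$, containing $m_i$ copies of individual $i$, has *scale* $M\ge1$ if
$$m_i\le2M\ \text{ for all } i,\qquad \sum_i(M-m_i)_+\le\delta Mb/4 .$$
We then write $B=Mb$. Every group has between $B/2$ and $2B$ members in $I$.

Let $Z_I(x)$ be the prior probability that $I$ has counts $x$. If $Z_I(x)>0$, the *state* $P_{I,x}$ is the prior on $I$ conditioned on these counts.

**Definition: Concentration.** *A distribution of $(Y_i)_{i\in I}$ is $\Gamma$-concentrated around distributions $p=(p_i)$ if, for every sum $f(Y)=\sum_{i\in J}f_i(Y_i)$ with $J\subseteq I$ and $0\le f_i\le1$, and every $s\ge0$,*
$$\Pr\Big(\Big|f(Y)-\sum_{i\in J}\mathbb E_{p_i}f_i\Big|>s\sqrt{|J|}\Big)\le\Gamma e^{-s^2/\Gamma}.$$

**Definition: Good pair.** *Let $\kappa=\alpha/(16q^2)$. For two assignments $y,y'$ on $I$, put $d_i=u_{y_i}-u_{y'_i}$. The pair is good if the following hold.*

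- **(G1)** *$\sum_{i\in I,\,i\in g}\|\vartheta\cdot d_i\|^2\ge\kappa B\|\vartheta\|^2$ for all groups $g$ and all $\vartheta\in\mathbb R^{q-1}$.*
- **(G2)** *$\sum_{i\in I}\|\theta(i)\cdot d_i\|^2\ge M\big(\kappa\sum_{i=1}^n\|\theta(i)\|^2-\delta n\big)$ for all $\theta\in(\mathbb R^{q-1})^V$.*

Exchanging $y_i$ with $y'_i$ does not affect goodness.

### 5.2 Five Lemmas

The proofs are in Appendix A2. Throughout, $I$ has scale $M$. In a statement involving $\Gamma$, the constants and the required size of $b/\ln n$ may depend on $\Gamma$.

**Lemma 1 (Swapping).** *Let $(y,y')$ be good, and let $v_i=a_i(y_i)-a_i(y'_i)$. Let $S=\sum_is_iv_i$, with independent uniform signs $s_i$. There is a number $Z_0>0$ such that, for all $x\in\sum_iv_i+2\mathcal L$ and all $\omega\in[-1,1]^I$,*
$$\Pr(S=x)=Z_0\Big(1+O\big((1+|x|^2)/B\big)\Big),\qquad \mathbb E\big[e^{\omega\cdot s}\,\mathbf 1_{S=x}\big]\le2Z_0e^{C|\omega|^2}.$$

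**Lemma 2.** *If $Y$ is $\Gamma$-concentrated around some $p\ge\alpha/2$, then for every fixed $y'$ the pair $(Y,y')$ is good with probability at least $1-e^{-cB}$.*

**Lemma 3.** *Suppose that, for every $y'$, the pair $(Y,y')$ is good with probability at least $3/4$ under $P_{I,x}$.*

*(a) The state $P_{I,x}$ is $\Gamma_0$-concentrated around its own marginals, where $\Gamma_0$ depends only on $r$ and $\alpha$.*

*(b) Let $x'\in\mathcal L$ and $|x'-x|_1\le10r^2$. Then $Z_I(x')>0$. If $P_{I,x}$ is $\Gamma$-concentrated around $p$, then $P_{I,x'}$ is $\Gamma'$-concentrated around $p$, where $\Gamma'$ depends only on $\Gamma,r,\alpha$.*

Lemmas 2 and 3(a) together reset the concentration constant to $\Gamma_0$. This is why losses do not accumulate in the induction.

For $\psi\in\mathbb R^{q-1}$, let $z_i^\psi$ be the distribution proportional to $z_i(y)e^{\psi\cdot u_y}$.

**Lemma 4 (Form of the marginals).** *Suppose that every $I\setminus\{i\}$ also has scale $M$, and that $P_{I,x}$ is $\Gamma$-concentrated around some $p\ge\alpha/2$. Then its marginals are $z_i^{\varphi(i)+\xi_i}$, for some $\varphi\in W$ and some $|\xi_i|\le C/b$.*

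**Lemma 5 (Stability).** *Suppose that the marginals of $P_{I,x}$ have the form in Lemma 4, and that*
$$x-\sum_{i\in I}\mathbb E_{z_i}a_i=x^{(1)}+x^{(2)},\qquad x^{(1)},x^{(2)}\in W.$$
*Put $\Theta=\Lambda(|x^{(1)}|_\infty/B+1/b)+|x^{(2)}|/B$. If $\Theta\le c\zeta$, then every marginal probability is within $C\Theta$ of the corresponding $z_i(y)$.*

### 5.3 The Induction

Form an infinite list of extra copies by cycling through the $n$ individuals. Draw a value for each copy independently from its prior. Let $I_j$ consist of the originals and the first $j$ copies. It has scale $M=1+\lfloor j/n\rfloor$. Let $x_j$ be the published counts plus the counts of these copies.

By Hoeffding's inequality and a union bound, with probability at least $1/2$ the extra counts are within $C\sqrt{Mb\ln(nM)}$ of their expectations for every $j$. Almost surely, the value frequencies among the copies of each $i$ converge to $z_i$. Fix values with both properties. Then, for all $j$,
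$$\Big|x_j-\sum_{i\in I_j}\mathbb E_{z_i}a_i\Big|_\infty\le B\big(\eta+C\sqrt{\ln n/b}\big). \tag{4}$$

Call a state *regular* if its marginals are at least $\alpha/2$ and it is $\Gamma_0$-concentrated around them.

**Base case:** Take $j=(M-1)n$ and let $M\to\infty$ with $n$ fixed. The counts equal $x_j$ whenever the originals take their true values and the copies of each $i$ reproduce their chosen frequencies. These frequencies tend to $z_i$, so Stirling's formula gives $Z_{I_j}(x_j)\ge e^{-o(M)}$.

The unconditioned prior is $2$-concentrated around $z$. By Lemma 2, it gives probability $e^{-\Omega(M)}$ to the event that $(Y,y')$ is not good, uniformly in $y'$. It also gives probability $e^{-\Omega(M)}$ to the event that the frequencies among the $M$ copies of some $i$ differ from $z_i$ by more than $\alpha/4$.

Both events therefore have probability $o(1)$ under $P_{I_j,x_j}$. Copies of one individual are exchangeable, so the marginals are at least $\alpha/2$. By Lemma 3(a), the state is regular for large $M$.

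**Induction argument:** Starting from this state, remove the extra copies in reverse order, conditioning each on its chosen value. Then remove the individuals in $K$, conditioning each on the value that $K$ assigns to it.

Suppose that the current state is regular, with marginals $p$. The next conditioning has probability at least $\alpha/2$. So the next state exists and is $(2\Gamma_0/\alpha)$-concentrated around $p$, and Lemma 4 applies to it. We then apply Lemma 5 as follows.

- While copies remain, take $x^{(2)}=0$ and use (4).
- Afterwards $M=1$. Let $x^{(1)}$ be the published counts minus their expectations, so $|x^{(1)}|_\infty\le\eta b$. Let $x^{(2)}$ be the contribution of the removed members of $K$, so $|x^{(2)}|\le Ck$.

In both cases (1) gives $\Theta\le Cc_0\zeta$. For small $c_0$, the new marginals are therefore at least $\alpha/2$. By Lemmas 2 and 3(a), the new state is regular.

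The last state is the posterior given $K$ and $\mathbf D^*$. For this state, Lemma 5 gives the bound $\Delta_k$. ❑

## 6. PROOF OF THEOREM 2

### 6.1 Above the Threshold

Take $z_i=\rho$, $\alpha=\min_y\rho(y)$ and $\eta=b^{-\beta}$. Proposition 1 gives $\lambda=b^{-1/2+o(1)}$, so $h\le(1+o(1))\ln n/\ln b+1$. Since $b\ge(b^*)^{1+\varepsilon}$,
$$h\ln(r-1)\le\frac{\beta+o(1)}{(1+\varepsilon)^2}\ln b .$$
For a sufficiently small constant $\zeta$, it follows that $\Lambda\le b^{\beta/(1+\varepsilon)}$ when $n$ is large. Also $\sqrt{\ln n/b}\le\eta$. Hence (1) holds for $k\le cb$, and Theorem 1 gives (a).

### 6.2 Below the Threshold

Let $j=\lceil\ln(b^\beta\ln^2b)/\ln(r-1)\rceil$. The upper bound on $b$ gives
$$(rb)^{j+2}\le n^{(1-\varepsilon)^2+o(1)}\le n^{1-\varepsilon}.$$

Fix an individual $t$. The *depth* of a group is its distance from the groups of $t$, where two groups are adjacent if they intersect. The depth of an individual is the least depth of her groups. Call $i\ne t$ *irregular* if her depth is less than $j$ and is attained by at least two of her groups.

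**Few individuals are irregular:** Give each group $b$ slots, and expose the groupings by breadth-first search from $t$, processing the groups of depth less than $j$. Each step takes a free slot of the current group and joins it to a uniformly random free slot of every other release. The number of steps, and the number of slots in the groups reached, are at most $n^{1-\varepsilon}$.

An irregular member of a group $g$ arises in one of two ways. Either a step draws a slot of $g$, or a step starts from $g$ and draws a slot of a group already reached. Each count is dominated by a binomial variable of mean $O(bn^{-\varepsilon})=o(1)$. Each therefore exceeds $(\ln n)/2$ with probability $n^{-\omega(1)}$. So, with probability $1-o(1)$, every group has at most $\ln n$ irregular members. Fix such groupings.

**A tilt that singles out the target:** For a group $g$ of depth $s\le j$, put
$$\phi_g=\frac{\ln b}{r}\Big(\frac{-1}{r-1}\Big)^s,$$
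and put $\phi_g=0$ for all other groups. Write $\phi(i)=\sum_{g\ni i}\phi_g$. Then $\phi(t)=\ln b$.

An individual $i\ne t$ of depth $s<j$ who is not irregular has one group of depth $s$ and $r-1$ groups of depth $s+1$. So $\phi(i)=0$. An individual of depth at least $j$ has
$$|\phi(i)|\le(r-1)^{-j}\ln b\le b^{-\beta}/\ln b .$$

Draw a dataset from the product distribution $Q$ in which $Q(Y_i=y)$ is proportional to $\rho(y)\exp(\phi(i)\mathbf 1_{y=\sigma})$. In every group, the expected frequencies differ from $\rho$ by at most $b^{-\beta}/\ln b+(1+\ln n)/b=o(b^{-\beta})$. Since $b^{1-2\beta}\ge\ln^2n$, Hoeffding's inequality shows that the releases are $b^{-\beta}$-close to $\rho$ with probability $1-o(1)$.

The $Q$-probability of a dataset depends only on its published counts. Thus $Q(\,\cdot\mid\mathbf D^*)$ is the random worlds posterior, and
$$\mathbb E_Q\Pr(Y_t\ne\sigma\mid\mathbf D^*)=Q(Y_t\ne\sigma)=O(1/b).$$
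By Markov's inequality, $\Pr(Y_t\neq\sigma\mid\mathbf D^*)\le C/b$ with $Q$-probability at least $1/2$. So some dataset has both required properties. ❑

## 7. CONCLUSIONS & FUTURE WORK

For nearly independent groupings with large groups, and estimates bounded away from zero, the breach probability of several releases can be approximated from maximum entropy. For random groupings, the group size at which closeness protects every dataset is at most polylogarithmic for two releases and is $\exp(\Theta(\sqrt{\ln n}))$ for three or more.

The results are asymptotic, and we have not optimized the constants. Three questions remain.

- **Certification:** We give no efficient test of (I2) for $r\ge3$.
- **Other groupings:** Geographic groupings are usually not nearly independent. Unequal groups and very rare values are also outside our hypotheses.
- **Maximum entropy with smaller groups:** Theorem 2 is sharp for closeness. We do not know whether the group size in Corollary 2 is necessary.

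## A. APPENDIX

### A1. Proof of Proposition 1

We use the Bernstein inequality for combinatorial matrix sums [17, Section 10]. Let $(A_{ij})_{i,j\le n}$ be symmetric $N\times N$ matrices of norm at most $1$ that sum to zero. Suppose that $n^{-1}\sum_{i,j}A_{ij}^2$ has norm at most $b$. For a uniform permutation $\varpi$, the norm of $\sum_iA_{i\varpi(i)}$ exceeds $s$ with probability at most $2N\exp(-cs^2/(b+s))$.

Let $f_i\in\mathbb R^\nu$ be the indicator of the group containing slot $i$, minus the constant vector $1/\nu$. Let $A_{ij}$ be the symmetric dilation of $f_if_j^{\mathsf T}$. The hypotheses hold because $|f_i|\le1$, $\sum_if_i=0$ and $\sum_if_if_i^{\mathsf T}\preceq b\,\mathrm{Id}$. Taking $s=C\sqrt{b\ln n}$ gives (I1).

For (I2), fix which groups form each $U_j$, and intersect the sets one at a time. Each intersection size is conditionally hypergeometric. So the total error exceeds $\lambda n$ with probability at most $2re^{-2\lambda^2n/r^2}$. A union bound over the $2^{r\nu}$ choices completes the proof. ❑

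### A2. Proofs of the Lemmas

**Proof of Lemma 1:** Let $\mathbb T=((\mathbb R/\mathbb Z)^{q-1})^V$. All coordinates of $S-x$ are even, so
$$\mathbb E\big[e^{\omega\cdot s}\mathbf 1_{S=x}\big]=\int_{\mathbb T}e^{-\pi\sqrt{-1}\,\theta\cdot x}\prod_{i\in I}\cosh\big(\omega_i+\pi\sqrt{-1}\,\theta(i)\cdot d_i\big)\,d\theta. \tag{5}$$
The integrand is well defined on $\mathbb T$. It is invariant under the image $\mathbb T_0$ of $W^\perp$, which is a subtorus of bounded dimension and of volume at least $1$. Its modulus is $e^{-E(\theta)}\prod_i\cosh\omega_i$, where
$$E(\theta)=\sum_{i\in I}U_i(\theta(i)\cdot d_i),\qquad U_i(u)=-\tfrac12\ln\Big(1-\frac{\sin^2\pi u}{\cosh^2\omega_i}\Big).$$

We have $U_i(u)\ge c\|u\|^2$ everywhere, and $c\le U_i''\le C$ on $[-1/8,1/8]$. Extend $U_i$ from that interval to an even function $\tilde U_i$ on $\mathbb R$ with $c\le\tilde U_i''\le C$. Define $\tilde E$ from the $\tilde U_i$ as $E$ is defined from the $U_i$, and put
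$$\tilde Z=\operatorname{vol}(\mathbb T_0)\int_We^{-\tilde E}.$$

Let $\tau=1/(32r)$ and $\mathcal S=\{w\in W:|w|_\infty\le2\tau\}+\mathbb T_0$. The $w$ representing a point of $\mathcal S$ is unique. Indeed, the difference of two choices is constant modulo $1$ on each release, with constants summing to $0$ modulo $1$. Its entries are at most $4\tau$ in absolute value, so both statements hold exactly. The difference therefore lies in $W\cap W^\perp$.

For these $w$ we have $E(w)=\tilde E(w)$. We will show, uniformly in $\omega$, that
$$\int_{\mathcal S}e^{-E}\ge(1-e^{-cB})\tilde Z,\qquad \int_{\mathbb T\setminus\mathcal S}e^{-E}\le e^{-cB}\tilde Z. \tag{6}$$

*Step 1: Convexity.* Let $w\in W$ with $|w|^2=\nu$, and let $L$ be a large constant. Split $w=w'+w''$, where $w'$ keeps the blocks of norm above $L$. Then $\sum_g|w'_g|\le\nu/L$. Expand $\sum_{i\in I}(w(i)\cdot d_i)^2$ into three parts.

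- The squares of single blocks of $w'$ give at least $\kappa B|w'|^2$, by (G1) and scaling.
- The terms involving only $w''$ give at least $M(\kappa\sum_{i=1}^n|w''(i)|^2-4r^2L^2\delta n)$, by (G2) at $\theta=w''/(2rL)$.
- Each remaining term involves two distinct groups and a block of $w'$. By (2), their total is at most $C(\lambda+1/L)Mn$ in absolute value.

By (3), $n/2\le2rb|w'|^2+2\sum_{i=1}^n|w''(i)|^2$. Taking $L$ large, and then $\delta$ and $\lambda$ small, the sum is therefore at least $\kappa Mn/(8r)$. So $\tilde E$ has Hessian at least $c_1B$ on $W$. The constant $c_1$ is unaffected by further decreases of $\delta$ and $\lambda$.

Let $\mu$ be the probability measure on $W$ with density proportional to $e^{-\tilde E}$. Hargé's inequality [1] states that a centered measure with log-concave density relative to a centered Gaussian gives every convex function at most its Gaussian expectation. Since $\mu$ is even, this applies with covariance $(c_1B)^{-1}\mathrm{Id}_W$. In particular,
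$$\mathbb E_\mu(w\cdot x)^2\le C|x|^2/B,\qquad \mu(|w|_\infty>2\tau)\le e^{-cB}. \tag{7}$$
This proves the first part of (6).

*Step 2: Points far from $\mathbb T_0$.* Since $\tilde E(w)\le CB|w|^2$, we have $\tilde Z\ge(CB)^{-qr\nu}$. The points with $\sum_{i\in I}\|\theta(i)\cdot d_i\|^2\ge\delta Mn$ contribute at most $e^{-c\delta B\nu}$ to the integral. For fixed $\delta$ and large $B$, this is $e^{-\Omega(B)}\tilde Z$.

At every other point, (G2) gives $\sum_{i=1}^n\|\theta(i)\|^2\le2\delta n/\kappa$. Fix one of the $q-1$ coordinates. Let $\bar e_j$ be the average of $e^{2\pi\sqrt{-1}\,\theta_g}$ over the groups of release $j$. By multilinearity, (I2) extends to functions of modulus at most $1$, with error $4^r\lambda$. Hence
$$\Big|\prod_j\bar e_j-1\Big|\le C(\sqrt\delta+\lambda).$$
So each $|\bar e_j|$ is close to $1$, and the sum of their arguments is close to $0$ modulo $2\pi$. It follows that $\operatorname{dist}(\theta,\mathbb T_0)^2\le\delta_1\nu$, where $\delta_1=C(\sqrt\delta+\lambda)$.

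A random $\mathbb T_0$-translate of such a point satisfies $\|\theta\|^2\le4\delta_1\nu$ with probability bounded below in terms of $\delta$. Both $E$ and $\mathcal S$ are invariant under $\mathbb T_0$. So, losing a constant factor, it remains to integrate over points $\theta\notin\mathcal S$ with coordinates in $[-1/2,1/2]$ and $|\theta|^2\le4\delta_1\nu$.

*Step 3: Points with some large blocks.* Let $\Pi$ be the orthogonal projection onto $W$. The entries of $\theta-\Pi\theta$ are at most $2\sqrt{\delta_1}\le\tau$ in absolute value. Since $\theta\notin\mathcal S$, the set $A_0=\{g:|\theta_g|_\infty>\tau\}$ is nonempty. Also $|A_0|\le C\delta_1\nu$.

Fix a small constant $\varepsilon_0$. Starting from $A=A_0$, add any group $g$ with $(O\mathbf 1_A)_g\ge\varepsilon_0b$, as long as one exists. While $|A|\le2|A_0|$, inequality (2) gives
$$\mathbf 1_A^{\mathsf T}O\mathbf 1_A\le C(\lambda+\delta_1)b|A|. \tag{8}$$
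Each addition increases the left side by at least $\varepsilon_0b$. So if $\lambda$ and $\delta_1$ are small compared with $\varepsilon_0$, the process stops with $|A|<2|A_0|$. Define
$$R(\theta)=M\sum_{g\notin A}(O\mathbf 1_A)_g\,|\theta_g|^2 .$$
This quadratic form has norm at most $\varepsilon_0B$ and trace at most $qrB|A|$.

Write $E=E_{\rm in}+E_{\rm out}$, according to whether an individual belongs to a group in $A$. By (8), at most $C(\lambda+\delta_1)B|A|$ members of $I$ belong to two such groups. For an individual whose only group in $A$ is $g$,
$$\|\theta(i)\cdot d_i\|^2\ge\tfrac12\|\theta_g\cdot d_i\|^2-C\sum_{g'\ni i,\ g'\ne g}|\theta_{g'}|^2 .$$
Summing over $g\in A_0$ and using (G1), we obtain $E_{\rm in}(\theta)\ge cB|A|-CR(\theta)$.

Let $\theta'$ be obtained by replacing the coordinates in $A$ by arbitrary numbers of absolute value at most $B^{-1/2}$. Individuals outside the groups of $A$ have $|\theta(i)\cdot d_i|\le1/8$, so
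$$\tilde E(\Pi\theta')=\tilde E(\theta')\le E_{\rm out}(\theta)+CR(\theta)+C|A|.$$
Also $|\theta'|^2\le5\delta_1\nu$, and therefore $R(\theta)=R(\theta')\le2R(\Pi\theta')+C\delta_1B|A|$. Combining these bounds, for small $\delta_1$,
$$e^{-E(\theta)}\le\exp\big(-c_2B|A|-\tilde E(\Pi\theta')+C_2R(\Pi\theta')\big),$$
where $c_2$ and $C_2$ do not depend on $\varepsilon_0$, $\delta$ or $\lambda$.

Choose $\varepsilon_0\le c_1/(4C_2)$, and then choose $\delta$ and the bound on $\lambda$. Hargé's inequality and the norm and trace bounds give $\mathbb E_\mu e^{C_2R}\le e^{C|A|}$.

Now average over the replaced coordinates, and integrate over all $\theta$ that produce this set $A$. The averaging costs a factor of at most $B^{q|A|}$. The component of $\theta'$ in $W^\perp$ ranges over a volume of at most $n^C$. So these points contribute at most
$$n^C\big(CB^qe^{-c_2B}\big)^{|A|}\tilde Z .$$
There are at most $(r\nu)^{a}$ sets $A$ of size $a$, and $B/\ln n$ is large. Summing over $a\ge1$ proves (6).

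*Step 4: Conclusion.* Let $Z_0$ be the value of $\tilde Z$ at $\omega=0$. There, the product in (5) is positive when $w\in W$ and $|w|_\infty\le2\tau$. Thus (6) gives
$$\Pr(S=x)=Z_0\big(\mathbb E_\mu\cos(\pi w\cdot x)+O(e^{-cB})\big),$$
and (7) proves the first claim.

For general $\omega$, (6) bounds (5) by twice the integral of its modulus over $\mathcal S$. For $|u|\le1/8$,
$$|\cosh(\omega_i+\pi\sqrt{-1}\,u)|^2=\cos^2\pi u+\sinh^2\omega_i\le e^{C\omega_i^2}\cos^2\pi u .$$
This proves the second claim. ❑

**Proof of Lemma 2:** For every value $y^*$, the triangle inequality and $u_q=0$ give
$$\sum_y\|\vartheta\cdot(u_y-u_{y^*})\|^2\ge\|\vartheta\|^2/(2q). \tag{9}$$

In each group, at least $B/(2q)$ members share one value $y^*$ under $y'$. By concentration, except with probability $Ce^{-cB}$, each value occurs under $Y$ on at least an $\alpha/4$ fraction of them. Together with (9) and a union bound over the groups, this gives (G1).

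Fix $\theta$. By (9) and the definition of scale, the expectation under $p$ of the left side of (G2) is at least $M(\kappa\sum_{i=1}^n\|\theta(i)\|^2-\delta n/4)$. A deviation of $\delta Mn/4$ has probability at most $Ce^{-cB\nu}$.

Both sides of (G2) are $CMn$-Lipschitz in the maximum norm. So it suffices to control a grid in $\mathbb T$ whose mesh is a small constant. Such a grid has at most $C^\nu$ points, and a union bound gives (G2). ❑

**Proof of Lemma 3:** By hypothesis, there is a good pair in which both assignments have counts $x$. By Lemma 1, some choice of signs gives $S=2(x'-x)$. The corresponding swaps produce an assignment with counts $x'$. Hence $Z_I(x')>0$.

Draw $Y$ from $P_{I,x}$ and $Y'$ from $P_{I,x'}$ independently. Swaps preserve the weight $\prod_iz_i(Y_i)z_i(Y'_i)$. So, given the unordered pairs $\{Y_i,Y'_i\}$, the orientation is described by uniform signs conditioned on $S=x-x'$.

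For a sum $f$ as in the definition of concentration, $f(Y)-f(Y')$ is a linear form in the signs. It has at most $|J|$ nonzero coefficients, all in $[-1,1]$. Lemma 1 and Markov's inequality give
$$\Pr\big((Y,Y')\text{ is good and }|f(Y)-f(Y')|>s\sqrt{|J|}\big)\le8e^{-cs^2}.$$
Here we may assume $s\le\sqrt{|J|}$, so the tilt used satisfies $|\omega_i|\le1$.

Let $f_0$ be a median of $f(Y)$. For every $y'$, with probability at least $1/4$ the pair $(Y,y')$ is good and $f(Y)\le f_0$. The same holds with $f(Y)\ge f_0$. Therefore
$$\Pr\big(|f(Y')-f_0|>s\sqrt{|J|}\big)\le32e^{-cs^2}. \tag{10}$$

Taking $x'=x$ shows that $f_0$ is within $C\sqrt{|J|}$ of the mean of $f(Y)$, and (a) follows. Under the hypothesis of (b), $f_0$ is within $C(\Gamma)\sqrt{|J|}$ of $\sum_i\mathbb E_{p_i}f_i$. So (10) also proves (b). ❑

**Proof of Lemma 4:** By Lemmas 2 and 3(b), all states whose counts are within $\ell_1$-distance $10r^2$ of $x$ exist and are concentrated around $p$. So Lemma 2 applies to each of them.

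Take four such count vectors with $x_1+x_2=x_3+x_4$. Partition the pairs of assignments whose counts have this sum into classes, according to their unordered pairs of values. Then $Z_I(x_1)Z_I(x_2)$ is the sum over classes of the prior weight of the class times $\Pr(S=x_1-x_2)$. The product $Z_I(x_3)Z_I(x_4)$ is the same sum with $x_3-x_4$ in place of $x_1-x_2$.

By Lemma 2, good classes account for all but an $e^{-cB}$ fraction of each sum. By Lemma 1, their terms agree up to a factor $1+O(1/B)$. Hence
$$Z_I(x_1)Z_I(x_2)=e^{O(1/b)}Z_I(x_3)Z_I(x_4). \tag{11}$$

Choose a reference group in each release. For each value $y<q$, take the vectors that move one unit from a reference group to another group of the same release. Take also the vector that adds one unit to all the reference groups. These vectors form a basis of $\mathcal L$. Each has $\ell_1$-norm at most $r$, and every $w\in\mathcal L$ is a signed sum of at most $2|w|_1$ of them.

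Define $\varphi\in W$ by $\varphi\cdot w=\ln(Z_I(x)/Z_I(x+w))$ on the basis. Applying (11) a bounded number of times gives
$$Z_I(x+w)=Z_I(x)\,e^{-\varphi\cdot w+O(1/b)}\qquad(w\in\mathcal L,\ |w|_1\le3r). \tag{12}$$

Fix $i$, and choose a value $y_0$ whose marginal probability is at least $1/q$. The state on $I\setminus\{i\}$ with counts $x-a_i(y_0)$ is $q\Gamma$-concentrated around $p$. So it satisfies the analogue of (12), with some vector $\varphi^i$. Substitute this analogue into
$$Z_I(x+w)=\sum_yz_i(y)\,Z_{I\setminus\{i\}}(x+w-a_i(y)).$$
Comparison with (12) gives $\varphi^i\cdot w=\varphi\cdot w+O(1/b)$ for all $w\in\mathcal L$ with $|w|_1\le r$.

The marginal of $i$ is proportional to $z_i(y)Z_{I\setminus\{i\}}(x-a_i(y))$. It is therefore proportional to $z_i(y)\exp(\varphi(i)\cdot u_y+O(1/b))$, as required. ❑

**Proof of Lemma 5:** We first study a linear system. Let $\Sigma_i$ be the covariance matrix of $u_{Y_i}$ under $z_i^{\psi_i}$, where $|\psi_i|_\infty\le(r+1)\zeta$. These matrices lie between $c\,\mathrm{Id}$ and $\mathrm{Id}$, and any two differ in norm by at most $C\zeta$. For $f\in W$, consider
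$$\sum_{i\in I,\ i\in g}\Sigma_i\,w(i)=f_g\qquad(g\in V). \tag{13}$$
By (3) and the definition of scale, the symmetric operator on the left is at least $cB$ on $W$. So there is a unique solution $w\in W$, and
$$|w|\le C|f|/B. \tag{14}$$

We also need a bound in the maximum norm. Let $n_g$ be the number of members of $I$ in $g$, and $n_{gg'}$ the number in both $g$ and $g'$. Solving (13) for $w_g$ gives
$$|w_g|\le\sum_{g'\ne g}T_{gg'}|w_{g'}|+C|f|_\infty/B,\qquad T_{gg'}=(1+C_3\zeta)\,n_{gg'}/n_g, \tag{15}$$
for a constant $C_3$. Put $T_{gg}=0$. The rows of $T$ sum to $\gamma=(r-1)(1+C_3\zeta)$, and $T\le CO/b$ entrywise.

Let $t_j$ be row $g$ of $T^j$, so that $|t_j|_1=\gamma^j$. By (2), for a constant $C_1\ge C_3$,
$$|t_{j+1}|\le C_1\lambda|t_j|+C\gamma^j/\sqrt\nu .$$
This fixes the constant $C_1$ of Theorem 1. We have $C_1\lambda\le1/2$ and $(C_1\lambda)^h\le n^{-1/2}$, so $|t_h|\le C\gamma^h/\sqrt\nu$. Iterate (15) $h$ times, and bound the last term by Cauchy–Schwarz and (14). This gives
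$$|w|_\infty\le Ch\gamma^h|f|_\infty/B\le C\Lambda|f|_\infty/B. \tag{16}$$

Now, for $0\le s\le1$, we seek $\varphi_s\in W$ with $\varphi_0=0$ such that the distributions $z_i^{\varphi_s(i)+s\xi_i}$ have expected counts
$$\sum_{i\in I}\mathbb E_{z_i}a_i+s\,(x^{(1)}+x^{(2)}).$$
Differentiating in $s$ gives (13) for $w=d\varphi_s/ds$, with
$$f_g=x^{(1)}_g-\sum_{i\in I,\ i\in g}\Sigma_i\xi_i+x^{(2)}_g .$$
Each of these three vectors lies in $W$. Also $|\xi_i|\le\zeta$, because $1/b\le\Theta\le c\zeta$.

As long as $|\varphi_s|_\infty\le\zeta$, we may apply (16) to the first two vectors and (14) to the third. This gives $|d\varphi_s/ds|_\infty\le C\Theta<\zeta$. So the solution of the differential equation continues to $s=1$, and $|\varphi_1|_\infty\le C\Theta$.

Finally, the expected counts under the distributions $z_i^{\varphi(i)+\xi_i}$ are the gradient of
$$\varphi\mapsto\sum_{i\in I}\ln\sum_yz_i(y)\,e^{(\varphi(i)+\xi_i)\cdot u_y},$$
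which is strictly convex on $W$. Both $\varphi_1$ and the vector $\varphi$ from Lemma 4 give expected counts $x$, so they are equal. Hence every marginal probability is within $C\Theta$ of $z_i(y)$. ❑
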